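# Random Juntas Are Fixed-Parameter Learnable under Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does a randomly chosen concept remain easy to learn when the example distribution is chosen by an adversary? We study this question for juntas in the setting of heuristic PAC learning (Nanashima, 2021). An arbitrary distribution on $\{\pm1\}^n$ is fixed first, and then the $k$ relevant coordinates and the truth table are drawn uniformly at random.

First, we show that all but an $\eta$ fraction of Boolean $k$-juntas are learnable to error $\epsilon$ under every distribution in time $g(k,\epsilon,\eta)\cdot n^{\log\log(1/\epsilon\eta)+O(1)}$. The exponent of $n$ does not depend on $k$. Its dependence on $\eta$ is optimal up to a constant factor, unless worst-case $d$-juntas are learnable on the uniform distribution in time $n^{o(d)}$. The function $g$ is triply exponential. Second, we show that for juntas with $O(\log k)$ output bits and constant $\epsilon,\eta$, the time drops to $2^{O(k^5)}\mathsf{poly}(n)$. This is polynomial for $k=O((\log n)^{1/5})$, a range in which worst-case learning is hard under a lattice assumption. Our learners do not identify the relevant coordinates. They partition the coordinates into approximately low-dimensional classes without using the labels, and then list-decode the relevant classes from the labels.

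**Keywords:** PAC learning, average-case learnability, juntas, distribution-free learning, fixed-parameter tractability.

## 1. Introduction

How much does it cost to ignore irrelevant features? The standard form of this question is the junta problem (Blum and Langley, 1997): learn, from random examples, a function of $n$ bits that depends on only $k$ of them. Exhaustive search takes time about $n^k$. Even on the uniform distribution, the known improvements save only a constant factor in the exponent (Mossel et al., 2004; Valiant, 2015), and statistical query algorithms need $n^{\Omega(k)}$ resources (Blum et al., 1994).

Nanashima (2021) introduced heuristic PAC (heurPAC) learning, in which the learner must handle every example distribution but may fail on an $\eta$ fraction of the targets. He proved that $\Omega(\log n)$-juntas are heurPAC learnable on the uniform distribution. Smaller juntas, and juntas on other distributions, were left open.

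The restriction to the uniform distribution matters. There, a coordinate correlated with the label must be relevant, and a typical truth table is correlated with all its inputs. Under a general distribution, the coordinates may be noisy copies, sums or products of one another. Most of them may correlate with the label more strongly than the relevant ones do. Reweighting the examples does not obviously help, because the new distribution depends on the target, which is then no longer random with respect to it.

### 1.1. This Work: Random Juntas on All Distributions

We show that randomness of the target alone removes $k$ from the exponent.

**Definition 1 (Learning random juntas)** *Let $Y$ be a finite label set. A random $k$-junta with labels in $Y$ is $f(x)=\phi(x_{i_1},\dots,x_{i_k})$, where $I=(i_1,\dots,i_k)$ is a uniformly random sequence of distinct coordinates and $\phi:\{\pm1\}^k\to Y$ is an independent, uniformly random base function.*

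*An algorithm $(\epsilon,\eta)$-learns random $k$-juntas if the following holds for every distribution $D$ on $\{\pm1\}^n$ and every $\delta>0$. For all but an $\eta$ fraction of pairs $(I,\phi)$, given the parameters and independent examples $(x,f(x))$ with $x\sim D$, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$.*

This is the success criterion of heurPAC learning, with Nanashima's distribution on juntas when $Y=\{\pm1\}$. The learner does not know $D$, and $D$ need not be efficiently sampleable. We state running times separately, since heurPAC learning also demands polynomial dependence on $1/\epsilon$ and $1/\eta$.

### 1.2. Comparison with Related Models

Earlier positive results for juntas beyond the worst case restrict the distribution. Besides the uniform distribution, they cover smoothed product distributions (Kalai et al., 2009) and Markov random fields with smoothed external fields (Chandrasekaran and Klivans, 2025). These two works allow a worst-case target and randomize a structured distribution. We randomize the target and assume nothing about the distribution.

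The closest result in spirit is that of Chandrasekaran et al. (2025), who show that sparse *linear* regression on a random support is efficient for every design matrix. The issue there is sample size, since least squares already runs in polynomial time. For juntas, the issue is running time however many samples are available. To our knowledge, no earlier distribution-free learner for random juntas has an exponent independent of $k$.

We use three established ideas: correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002), reducing correlations by conditioning on random coordinates (Barak et al., 2011; Raghavendra and Tan, 2012), and the Littlewood–Offord inequality (Erdős, 1945).

## 2. Our Results

Throughout, $\epsilon,\eta\in(0,1/2]$, $\log$ has base two, and running times omit a factor $\mathsf{polylog}(2/\delta)$. The constants in $O(\cdot)$ and $\mathsf{poly}(\cdot)$ are absolute.

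**Theorem 2** *Random Boolean $k$-juntas are $(\epsilon,\eta)$-learnable in time*
$$g(k,\epsilon,\eta)\cdot n^{\log\log(1/\epsilon\eta)+O(1)},\qquad\text{where}\quad g(k,\epsilon,\eta)=\exp\Big((1/\epsilon\eta)^{2^{O(k^2)}}\Big).$$

For example, under any distribution, 99% of $k$-juntas can be learned to 99% accuracy in time $g(k)\,n^{C}$, with $C$ an absolute constant. This is polynomial for all $k\le c\sqrt{\log\log\log n}$, where $c>0$ is a constant.

The dependence on $k$ improves greatly if each label carries a few more bits.

**Theorem 3** *If $K\ge 32k^6/\eta$, then random $k$-juntas with labels in $\{1,\dots,K\}$ are $(\epsilon,\eta)$-learnable in time $(2^kK/\epsilon)^{O(k^4)}\cdot\mathsf{poly}(n)$.*

For constant $\eta$, labels of $O(\log k)$ bits suffice, far fewer than the $k$ bits needed to name an entry of the truth table. For constant $\epsilon$ the time is then polynomial up to $k=\Theta((\log n)^{1/5})$. In contrast, Vardi (2026) shows that Boolean juntas of efficiently computable size $\omega(\log\log n\,\log\log\log n)$ are not PAC learnable in polynomial time, assuming that learning with errors in dimension $\lambda$ has no $2^{o(\lambda)}$-time distinguisher. Under that assumption, Theorem 3 separates average-case from worst-case distribution-free learning for a natural class.

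Finally, the term $\log\log(1/\eta)$ in Theorem 2 reflects the worst-case problem.

**Proposition 4** *Let $1\le d\le k$, $\eta\le 2^{-2^{d+2}}$ and $n'=\lfloor n/k\rfloor\ge 15kd^d$. Suppose random Boolean $k$-juntas on $n$ variables are $(\epsilon,\eta)$-learnable in time $\mathcal T$. Then every $d$-junta on $n'$ variables can be learned to error $\epsilon$ on the uniform distribution, with probability at least $1/4$, in time $\mathcal T\cdot\mathsf{poly}(n)$.*

Thus, for constant $\epsilon$, an exponent $o(\log\log(1/\eta))$ would give an $n^{o(d)}$-time worst-case learner. In particular, this applies to any running time polynomial in $n$, $2^k$ and $1/\eta$.

## 3. Discussion and Future Directions

If worst-case $d$-juntas on the uniform distribution need time $n^{\Omega(d)}$, our results determine the exponent of $n$ for distribution-free average-case learning. For constant $\epsilon<1/2$ and large fixed $k$, it is $\Theta(\log\log(1/\eta))$. The cost of irrelevant features is then governed by the fraction of targets we are willing to give up, and not by the number of relevant features.

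The results have two limitations. First, we do not obtain polynomial time for $k=\Theta(\log n)$, and the function $g$ in Theorem 2 is far too large for practice. Can Boolean labels be handled in time $2^{\mathsf{poly}(k)}\mathsf{poly}(n)$? Second, our proofs use the randomness of the relevant coordinates as well as that of the truth table. We do not know whether a random truth table alone suffices for an exponent independent of $k$.

## 4. Overview of Techniques

### 4.1. Classes in Place of Coordinates

We regard each coordinate as a vector indexed by the sample. Suppose we knew sets $C_1,\dots,C_k$, each close to a subspace of dimension about $n^{1/k}$, such that $I$ is uniform in $C_1\times\dots\times C_k$. Then the monomials in the relevant coordinates would typically lie near a space of dimension about $n$, and least squares would learn $f$.

Uniformity matters here. Multiplying $L^2$ approximations can amplify their errors, and it is independence of the factors that prevents this. Sets selected using the labels could destroy that independence. We therefore fix a partition of the coordinates *before* looking at the labels. The labels only produce a list of about $n^{1/k}$ candidate classes, and we try all $k$-tuples from the list.

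The partition comes from a tree of depth $k$. At each node we project away a small subspace. Coordinates with small residuals form a class. Every other coordinate is sent to a *pivot*, whose residual correlates with its own. The task is to choose pivots so that the labels point to the correct one and to only about $n^{1/k^2}$ others.

### 4.2. Boolean Labels

A pigeonhole argument over correlation thresholds gives pivots of which few can correlate with any one vector. It remains to show that the correct pivot correlates with the labels.

We first split the sample according to some random coordinates, so that typical pairs of coordinates become nearly uncorrelated. A pivot of $i_a$ is independent of the other relevant coordinates. Hence it sees essentially only the linear term of $f$ in $x_{i_a}$, whose coefficient is unlikely to vanish. Guessing $t$ relevant coordinates gives $2^t$ independent chances at a nonzero coefficient. This explains the exponent $t\approx\log\log(1/\epsilon\eta)$.

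### 4.3. Labels with More Bits

Here pivots are tested by polynomials of degree at most $k^2$, obtained from ridge regression in tensor powers. By construction, the correct test succeeds if the label vector *equals* the relevant coordinate. The test is a polynomial in the entries of the truth table, so by anti-concentration it also succeeds for most tables. This avoids both the conditioning and the rapidly decreasing thresholds.

## References

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97:245–271, 1997.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

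G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *J. Comput. Syst. Sci.*, 69(3):421–434, 2004.

M. Nanashima. A theory of heuristic learnability. In *COLT*, PMLR 134:3483–3525, 2021.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

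G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

## Organization of Appendices

Appendix A reduces learning to fitting a fixed sample. Appendix B develops the partition and regression steps shared by both learners. Appendices C, D and E prove Theorem 2, Theorem 3 and Proposition 4, respectively.

## Appendix A. Preliminaries

We assume $n\ge\max(2,k^2)$, since otherwise exhaustive search meets both time bounds. Put $K=1$ in the Boolean case, so that labels are always integers of absolute value at most $K$. Fix
$$\gamma=\frac{\epsilon\eta}{200},\qquad \beta=\frac{\gamma}{16k2^kK^2},\qquad J=k^2,\qquad B=\lceil n^{1/J}\rceil,\qquad R=B^k.$$
Then $R\ge2$ and $n\le B^J=R^k\le 2^Jn$.

For a finite multiset $\Omega$ of points in $\{\pm1\}^n$, equip $\mathbb R^\Omega$ with the inner product $\langle u,v\rangle=\mathrm E_{x\in\Omega}[u(x)v(x)]$. Let $X_i$ be the unit vector $x\mapsto x_i$. Products of vectors are pointwise. The *loss* of a real-valued function $h$ is $\Pr[|h(x)-f(x)|\ge1/2]$. It bounds the error of rounding $h$ to the nearest label.

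All computations below are rational linear algebra. We describe random choices as exact. Generating them to finite precision changes probabilities negligibly, and our constants leave room for this.

**In Appendices A–D, the coordinates $i_1,\dots,i_k$ are independent and uniform**, unless stated otherwise. The next lemma justifies this.

**Lemma 5** *Suppose that a randomized algorithm, given any fixed multiset $\Omega$ labelled by $f$, outputs a multilinear polynomial with at most $N_0$ monomials, where $N_0$ does not depend on $\Omega$. Suppose that its loss on $\Omega$ exceeds $\epsilon/4$ with probability at most $\eta/8$, over $I$, $\phi$ and its coins. Then random $k$-juntas are $(\epsilon,\eta)$-learnable using $O(\log(2/\delta))$ calls on samples of size $\mathsf{poly}(n,N_0,1/\epsilon,1/\eta)$, followed by validation.*

**Proof** There are at most $2^{nN_0}$ choices of monomials. For each choice, the set $\{(x,v):|h(x)-v|\ge1/2\}$ is a union of two halfspaces in $N_0+1$ features. So the family of all these sets has VC dimension $\mathsf{poly}(n,N_0)$. For a sample of the stated size, all empirical losses are within $\epsilon/4$ of the true losses, except with probability $\eta/8$.

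The unlabelled sample is independent of the target. Hence the output has true loss above $\epsilon/2$ with probability at most $\eta/4$. The coordinates are distinct with probability at least $1/2$, so conditioned on this, the bound is $\eta/2$. By Markov's inequality, for all but an $\eta$ fraction of targets, one call has loss at most $\epsilon/2$ with probability at least $1/2$. Repeat, and select the best output on fresh examples. ■

## Appendix B. Partitions That Do Not Depend on the Labels

Fix $\Omega$. Given a subspace $E\subseteq\mathbb R^\Omega$, let $r_i$ be the component of $X_i$ orthogonal to $E$. Then $\|r_i\|\le1$ and $\langle X_i,r_j\rangle=\langle r_i,r_j\rangle$. Call $i$ and $j$ *$\theta$-neighbors* if $|\langle r_i,r_j\rangle|\ge\theta$. We allow $i=j$.

**Lemma 6** *Given a nonempty $L\subseteq[n]$ and $\theta>0$, one can compute in polynomial time a subspace $E$ containing the constants, with $\dim E\le1+R/\theta^2$, such that every $j\in L$ has at most $|L|/R$ $\theta$-neighbors in $L$.*

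**Proof** Start with the constants. While some $j$ has too many neighbors, add $X_j$ to $E$. For each neighbor $i$, this decreases $\|r_i\|^2$ by $\langle r_i,r_j\rangle^2/\|r_j\|^2\ge\theta^2$. The sum $\sum_{i\in L}\|r_i\|^2$ starts at most $|L|$ and drops by at least $\theta^2|L|/R$ per step. ■

### B.1. Splitters and Decoding

**Definition 7 (Splitter)** *A $(\Delta,W)$-splitter for $L\subseteq[n]$ consists of a subspace $E$ of dimension at most $\Delta$ containing the constants, a finite ordered set of pivots $p$, weights $w(i,p)\ge0$ for $i\in L$, and scores $s(y,p)\ge0$ for $y\in\mathbb R^\Omega$, such that:*

- *(S1) for each $p$, at most $|L|/R$ indices $i$ have $w(i,p)>0$;*
- *(S2) $\sum_pw(i,p)\ge1$ for every $i\in L$ with $\|r_i\|^2\ge\beta$;*
- *(S3) $\sum_ps(y,p)\le W$ whenever $\|y\|\le1$.*

*We say that $y$ reveals the pair $(i,p)$ if $s(y,p)\ge w(i,p)$.*

Suppose we can construct a $(\Delta,W)$-splitter for every nonempty $L$, without labels. Let $c=\lceil\ln(k^2/\gamma)\rceil$. We build the *partition tree*, with root $[n]$, by processing each node $L$ as follows.

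1. Construct the splitter for $L$. The set $\{i\in L:\|r_i\|^2<\beta\}$, if nonempty, is the *class* of this node.
2. Draw an independent uniform $\xi_p\in[0,1]$ for each pivot $p$.
3. Send each remaining $i\in L$ to the first pivot with $\xi_p<c\,w(i,p)$. If there is none, $i$ is *lost*.
4. Each nonempty set of indices sent to a common pivot $p$ becomes a child of $L$, along an edge labelled $p$.

The classes are disjoint and cover all indices that are not lost. The *pairs of $i$* are the pairs $(i,p)$ for the edges $p$ along which $i$ is sent. They all have positive weight.

The procedure **Decode**$(y)$ starts at the root, follows every edge with $\xi_p<c\,s(y,p)$, and returns the classes of all nodes reached.

**Lemma 8** *The partition tree has depth at most $k$ and satisfies the following.*

1. *Each index is lost with probability at most $\gamma/k$.*
2. *If $i$ is not lost and $y$ reveals all pairs of $i$, then* Decode$(y)$ *contains the class of $i$.*
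3. *For fixed $y$ with $\|y\|\le1$, the expected size of* Decode$(y)$ *is at most $(1+cW)^k$.*

**Proof** By (S1), a node at depth $\ell$ has size at most $n/R^\ell$. A node at depth $k$ is therefore a singleton. There (S1) forces all weights to vanish, so by (S2) its element belongs to its class.

At any other node, an index outside the class is lost with probability $\prod_p\max(0,1-c\,w(i,p))\le e^{-c}\le\gamma/k^2$. This gives item 1. Item 2 follows from the definitions. For item 3, (S3) shows that from each reached node we follow at most $cW$ edges in expectation. Each node uses fresh coins, so the expected number of reached nodes is at most $\sum_{\ell\le k}(cW)^\ell$. ■

### B.2. Regression on a Tuple of Classes

Let $N=\lceil\Delta^k/\beta\rceil$. The procedure **Regress**$(C_1,\dots,C_k)$ draws $N$ independent uniform tuples $(j_1,\dots,j_k)$ from $C_1\times\dots\times C_k$. For each tuple it forms the monomials $\prod_{a\in A}X_{j_a}$, $A\subseteq[k]$. It returns the orthogonal projection of $f$ onto the span $F$ of these $2^kN$ monomials.

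For the analysis, imagine that the coins of Regress are drawn in advance for every tuple of classes. Let $\mathrm{loss}^*$ be the loss on $\Omega$ of Regress applied to the classes of $i_1,\dots,i_k$. Set $\mathrm{loss}^*=0$ if some $i_a$ is lost. This variable is defined whether or not the learner finds these classes.

**Lemma 9** $\mathrm E[\mathrm{loss}^*]\le\gamma$.

**Proof** The tree is independent of $I$. Condition on the tree and on the classes $C_1,\dots,C_k$ of the relevant coordinates. Then $I$ is uniform in $C_1\times\dots\times C_k$. Fix $A\subseteq[k]$ and write $\chi_A=\prod_{a\in A}X_{i_a}$. We show that
$$\mathrm E\,\mathrm{dist}(\chi_A,F)^2\le4k\beta. \tag{1}$$
This is trivial for $A=\emptyset$, so assume $A\neq\emptyset$.

*A low-dimensional approximation exists.* Consider the matrix $(i,x)\mapsto x_i$ on $C_a\times\Omega$, with uniform measures on both sides. Projecting its rows onto the subspace of the class gives a matrix of rank at most $\Delta$, at mean square distance at most $\beta$. Let $Q_a$ be the orthogonal projection of $L^2(C_a)$ onto the column space of that matrix.

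The original column $u_a(x)=(x_i)_{i\in C_a}$ is a unit vector. Its error $e_a(x)=\|u_a(x)-Q_au_a(x)\|^2$ has mean at most $\beta$ over $x$. The matrix whose rows are the possible vectors $\chi_A$ has columns $\bigotimes_{a\in A}u_a(x)$. Projecting such a column by $\bigotimes_{a\in A}Q_a$ incurs squared error
$$1-\prod_{a\in A}(1-e_a(x))\le\sum_{a\in A}e_a(x).$$
So the row space $F_0$ of the projected matrix has dimension at most $\Delta^k$, and $\mathrm E\,\mathrm{dist}(\chi_A,F_0)^2\le k\beta$.

*Sampling finds an approximation.* We use a standard leave-one-out argument. Let $v_0=\chi_A$, and let $v_1,\dots,v_N$ be the sampled monomials for $A$. These are independent, identically distributed unit vectors. Put $S'=\sum_{j\ge1}v_jv_j^*$, $S=S'+v_0v_0^*$ and $u=(\mathrm{Id}+S')^{-1}v_0$. Since $v_0-u=S'u\in F$,
$$\mathrm{dist}(v_0,F)^2\le\|u\|^2\le\langle v_0,u\rangle=:b\le1.$$
The Sherman–Morrison formula gives $\langle v_0,(\mathrm{Id}+S)^{-1}v_0\rangle=b/(1+b)\ge b/2$. By symmetry among the $v_j$,
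$$\mathrm E[b]\le\frac{2}{N+1}\,\mathrm E\,\mathrm{tr}\big(S(\mathrm{Id}+S)^{-1}\big).$$
The operator in the trace is at most $\mathrm{Id}$ and at most $S$. Use the first bound on $F_0$ and the second on $F_0^\perp$. The trace is then at most $\Delta^k+\sum_{j\ge0}\mathrm{dist}(v_j,F_0)^2$. Hence $\mathrm E[b]\le2(\beta+k\beta)$, which proves (1).

Finally, $f=\sum_A\widehat\phi(A)\chi_A$ with $\sum_A\widehat\phi(A)^2\le K^2$. By Cauchy–Schwarz, $\mathrm{dist}(f,F)^2\le K^2\sum_A\mathrm{dist}(\chi_A,F)^2$. The loss is at most $4\,\mathrm{dist}(f,F)^2$, whose mean is at most $16k2^kK^2\beta=\gamma$. ■

## Appendix C. Learning Random Boolean Juntas

In this appendix, set
$$\alpha=(\beta/4)^k,\qquad\theta_J=\beta,\qquad\theta_\ell=\alpha^2\theta_{\ell+1}^2/8\quad(0\le\ell<J).$$
The thresholds increase with $\ell$, and $\theta_0\ge(\alpha^2\beta/8)^{2^J}$.

### C.1. A Splitter with Linear Tests

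**Lemma 10** *For every nonempty $L$, one can construct a $(1+R/\theta_0^2,\ JB/\theta_0)$-splitter in time $\mathsf{poly}(n,|\Omega|,1/\theta_0)$ with the following property. Each pivot $p$ has a test vector $z_p$ of norm at most $1$, orthogonal to the constants. If $w(i,p)>0$ and*
$$|\langle y-\lambda X_i,z_p\rangle|\le\theta_0\quad\text{for some }\lambda\text{ with }|\lambda|\ge\alpha,$$
*then $y$ reveals $(i,p)$.*

**Proof** Take $E$ from Lemma 6 with $\theta=\theta_0$. Put $D_\ell=|L|/(RB^\ell)$ and $L_0=\{i\in L:\|r_i\|^2\ge\beta\}$. For $0\le\ell<J$, define
$$L_{\ell+1}=\{i\in L_\ell:\ i\text{ has at most }D_{\ell+1}\ \theta_{\ell+1}\text{-neighbors in }L_\ell\}.$$
For every $\ell$, each element of $L_\ell$ has at most $D_\ell$ $\theta_\ell$-neighbors in $L_\ell$. Every element of $L_0$ is its own $\theta_J$-neighbor, and $D_J<1$. Thus $L_J=\emptyset$.

The pivots are the pairs $p=(\ell,j)$ with $0\le\ell<J$ and $j\in L_\ell$. Let $z_p=r_j$ and $\tau_\ell=\alpha\theta_{\ell+1}/2$, and define
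$$w(i,p)=\frac{\mathbf 1[\,i\in L_\ell\setminus L_{\ell+1}\text{ and }|\langle r_i,r_j\rangle|\ge\theta_{\ell+1}\,]}{D_{\ell+1}},\qquad s(y,p)=\frac{\mathbf 1[\,|\langle y,r_j\rangle|\ge\tau_\ell\,]}{D_{\ell+1}}.$$

Lemma 6 gives (S1). Every $i\in L_0$ lies in some $L_\ell\setminus L_{\ell+1}$, and then has more than $D_{\ell+1}$ pivots of positive weight. This gives (S2).

For (S3), let $\|y\|\le1$ and $V=\{j\in L_\ell:|\langle y,r_j\rangle|\ge\tau_\ell\}$. Choosing signs to match those of $\langle y,r_j\rangle$, we get
$$\tau_\ell^2|V|^2\le\Big\|\sum_{j\in V}\pm r_j\Big\|^2\le|V|D_\ell+|V|^2\theta_\ell.$$
Since $\tau_\ell^2=2\theta_\ell$, it follows that $|V|\le D_\ell/\theta_\ell$. So the scores at level $\ell$ sum to at most $B/\theta_0$.

Under the hypothesis of the last assertion, $|\langle y,r_j\rangle|\ge\alpha\theta_{\ell+1}-\theta_0\ge\tau_\ell$. Hence $s(y,p)=w(i,p)$. ■

### C.2. Isolating One Relevant Coordinate

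For a multiset $\Omega$, let $\mu_i$ be the mean of $X_i$ on $\Omega$, and let $\tilde X_i=X_i-\mu_i$. Define $\kappa(\Omega)=\mathrm E_{i,j\in[n]}\langle\tilde X_i,\tilde X_j\rangle^2$. The following lemma is standard (Barak et al., 2011; Raghavendra and Tan, 2012).

**Lemma 11** *Choose $m$ uniformly from $\{0,\dots,T-1\}$, and partition $\Omega$ into cells according to the values of $m$ independent uniform coordinates. If $\Omega'$ is the cell of a uniform point of $\Omega$, then $\mathrm E\,\kappa(\Omega')\le1/T$.*

**Proof** Within any cell, conditioning on $X_j$ decreases the expected variance of $X_i$ by $\mathrm{Var}(\mathrm E[X_i\mid X_j])\ge\mathrm{Cov}(X_i,X_j)^2$. So one more random coordinate decreases the expected average variance by at least the current value of $\mathrm E\,\kappa$. The average variance stays in $[0,1]$. Sum over $T$ steps. ■

Extend each $\psi:\{\pm1\}^k\to[-1,1]$ multilinearly. Write $\psi(X_I)=\psi(X_{i_1},\dots,X_{i_k})$ and $\mu_I=(\mu_{i_1},\dots,\mu_{i_k})$.

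**Lemma 12** *Fix $\Omega$ and a partition tree built from Lemma 10. Except with probability $k^2\,32^k\sqrt{\kappa(\Omega)}/\theta_0^2$ over $I$, the following holds for all $a\in[k]$ and all $\psi:\{\pm1\}^k\to[-1,1]$. If $|\partial_a\psi(\mu_I)|\ge\alpha$, then $\psi(X_I)$ reveals all pairs of $i_a$.*

**Proof** The operator $\mathrm E_i[\tilde X_i\tilde X_i^*]$ has Frobenius norm $\sqrt\kappa$. So every fixed vector $u$ satisfies
$$\mathrm E_i\langle u,\tilde X_i\rangle^2\le\sqrt\kappa\,\|u\|^2. \tag{2}$$

Write $\tilde\chi_A=\prod_{b\in A}\tilde X_{i_b}$. Fix $a,e\in[k]$, and let $z$ be the test vector of the $e$-th pair of $i_a$, or $0$ if there is no such pair. As the tree is fixed, $z$ depends only on $i_a$. Suppose $A$ contains some $b\ne a$. Then
$$\langle z,\tilde\chi_A\rangle=\langle z\,\tilde\chi_{A\setminus\{b\}},\tilde X_{i_b}\rangle.$$
The vector $z\,\tilde\chi_{A\setminus\{b\}}$ is independent of $i_b$ and has norm at most $2^k$. By (2) and Markov's inequality,
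$$\Pr\big[\,|\langle z,\tilde\chi_A\rangle|>2^{-k}\theta_0\,\big]\le16^k\sqrt\kappa/\theta_0^2.$$
Take a union bound over the at most $k^22^k$ choices of $(a,e,A)$, and assume that none of these events occurs.

Expanding around $\mu_I$ gives $\psi(X_I)=\sum_A\partial_A\psi(\mu_I)\,\tilde\chi_A$, with every coefficient in $[-1,1]$. Since $z$ is orthogonal to the constants,
$$|\langle\psi(X_I)-\partial_a\psi(\mu_I)X_{i_a},\,z\rangle|\le\sum_{A\not\subseteq\{a\}}|\langle z,\tilde\chi_A\rangle|\le\theta_0.$$
Apply Lemma 10. ■

### C.3. The Random Truth Table

Let $t=\lceil\log\log(1/\gamma)\rceil+1$. Fix $\Omega$ and $I$. Call $a\in[k]$ *live* if $\|\tilde X_{i_a}\|^2\ge\beta$. Let $G$ consist of the first $t$ live positions, or of all live positions if there are fewer. For $\sigma\in\{\pm1\}^G$, put $\psi_\sigma(v)=\phi(v)\mathbf 1[v_G=\sigma]$.

We use the following form of the theorem of Erdős (1945). If at least $m$ of the real numbers $c_v$ have absolute value at least $\alpha$, then a sum $\sum_v\pm c_v$ with independent uniform signs lies in $(-\alpha,\alpha)$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

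**Lemma 13** *With probability at least $1-\gamma$ over $\phi$, every live $a\notin G$ has some $\sigma$ with $|\partial_a\psi_\sigma(\mu_I)|\ge\alpha$.*

**Proof** Let $\ell$ be the number of live positions outside $G$. We may assume $\ell\ge1$, so that $|G|=t$. With $\pi_b(\pm1)=(1\pm\mu_{i_b})/2$, we have for $a\notin G$
$$\partial_a\psi_\sigma(\mu_I)=\frac12\sum_{v:\,v_G=\sigma}\phi(v)\,v_a\prod_{b\ne a}\pi_b(v_b).$$
If $b$ is live, then $4\pi_b(1)\pi_b(-1)\ge\beta$, so both values of $\pi_b$ are at least $\beta/4$. For any other $b$, one value is at least $1/2$. So the sum has at least $2^\ell$ coefficients of absolute value at least $\alpha$. It lies in $(-\alpha,\alpha)$ with probability at most $2^{-\ell/2}$.

Different $\sigma$ involve disjoint entries of $\phi$. Hence all $2^t$ sums are small with probability at most $2^{-\ell2^{t-1}}\le\gamma^\ell$. A union bound over $a$ gives $\ell\gamma^\ell\le\gamma$. ■

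### C.4. Proof of Theorem 2

Let $\Delta$ and $W$ be as in Lemma 10, and set
$$T=\Big\lceil\big(k^2\,32^k/(\gamma\theta_0^2)\big)^2\Big\rceil,\qquad U=t+2^t(1+cW)^k/\gamma.$$

**Algorithm 1 (FitBoolean).** The input is a multiset $\Omega$ labelled by $f$.

1. Partition $\Omega$ into cells as in Lemma 11. Perform steps 2–4 separately in each cell, using the inner product of that cell.
2. Build the partition tree from the splitters of Lemma 10.
3. For every sequence $\mathbf j$ of at most $t$ coordinates, form a list $\mathcal L_{\mathbf j}$. It contains the classes of the coordinates in $\mathbf j$, and the output of Decode$(f\cdot\mathbf 1[x_{\mathbf j}=\sigma])$ for every assignment $\sigma$.
4. For every list of size at most $U$, run Regress on all $k$-tuples of its classes. Keep the output of smallest loss on the cell, or $0$ if there is no output.
5. Return the sum, over cells, of the cell's indicator times the polynomial kept for it.

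*Correctness.* Fix the partition and a cell $\Omega'$. They are independent of $I$ and $\phi$. Consider $\mathbf j=(i_a)_{a\in G}$. The vectors decoded for this sequence are the $\psi_\sigma(X_I)$. They have norm at most $1$ and do not depend on the coins of the tree. Consider four bad events.

- Some $i_a$ is lost. This has probability at most $\gamma$, by Lemma 8.
- $|\mathcal L_{\mathbf j}|>U$. This has probability at most $\gamma$, by Lemma 8 and Markov's inequality.
- The conclusion of Lemma 12 fails. This has probability at most $k^2\,32^k\sqrt{\kappa(\Omega')}/\theta_0^2$.
- The conclusion of Lemma 13 fails. This has probability at most $\gamma$.

If none occurs, then $\mathcal L_{\mathbf j}$ contains the class of every $i_a$. For $a\in G$ this holds by construction. If $a$ is not live, then $i_a$ belongs to the class of the root, because the root's subspace contains the constants. Decode always returns that class. For live $a\notin G$, combine Lemmas 13, 12 and 8.

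In this case step 4 tries the true tuple of classes, and the loss on $\Omega'$ is at most $\mathrm{loss}^*$. By Lemma 9, the expected loss on $\Omega'$ is at most
$$4\gamma+k^2\,32^k\sqrt{\kappa(\Omega')}/\theta_0^2.$$
Average over partitions and over cells, weighted by size. Lemma 11 and Jensen's inequality give $\mathrm E\sqrt{\kappa(\Omega')}\le T^{-1/2}$. So the expected loss on $\Omega$ is at most $5\gamma$. It exceeds $\epsilon/4$ with probability at most $20\gamma/\epsilon<\eta/8$.

*Complexity.* There are at most $2^T$ cells, and each indicator has at most $2^T$ monomials. So the output has at most $N_0=4^T2^kN$ monomials, independently of $\Omega$. Each tree has at most $(k+1)n$ nodes. The running time is
$$n^t\cdot\mathsf{poly}(n,|\Omega|,2^T,U^k,N).$$
The quantities $U^k$ and $N$ depend on $n$ only through a factor of at most $B^{k^2}=R^k\le2^Jn$. Moreover, $1/\theta_0\le(1/\gamma)^{2^{O(k^2)}}$. Hence $2^T$, $U^k/n$ and $N/n$ are all at most $\exp\big((1/\gamma)^{2^{O(k^2)}}\big)$. Since $t=\log\log(1/\epsilon\eta)+O(1)$, Lemma 5 completes the proof. ■

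## Appendix D. Learning Random Juntas with Larger Label Sets

In this appendix, set
$$\alpha=(24\cdot4^kJK^2)^{-J},\qquad B_1=\frac{3B}{\beta^2},\qquad\Lambda_q=\frac n{B_1^{\,q}},\qquad\rho=\frac{(\beta^2/3)^J}{2B_1}.$$

### D.1. A Splitter with Polynomial Tests

**Lemma 14** *For every nonempty $L$, one can construct in polynomial time a $\big(1+RB_1^2,\ (J+1)/(\alpha^2\rho)\big)$-splitter with the following property. Each pivot $p$ has an efficiently evaluable homogeneous polynomial $P_p$ on $\mathbb R^\Omega$ of degree at most $J$. A vector $y$ reveals $(i,p)$ whenever $|P_p(y)|\ge\alpha|P_p(X_i)|$.*

**Proof** Take $E$ from Lemma 6 with $\theta=1/B_1$, and write $i\sim j$ for $\theta$-neighbors in $L$. For $0\le q\le J$ and $j\in L$, define
$$S_q=\sum_{i\in L}r_i^{\otimes q}(r_i^{\otimes q})^*,\qquad\Phi_q=(\mathrm{Id}+S_q/\Lambda_q)^{-1},\qquad P_{q,j}(y)=\langle\Phi_qr_j^{\otimes q},y^{\otimes q}\rangle.$$
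Zeroth powers equal $1$. No tensor needs to be written down. With $\Gamma_q=(\langle r_i,r_j\rangle^q)_{i,j\in L}$, we have
$$(P_{q,j}(y))_{j\in L}=(\mathrm{Id}+\Gamma_q/\Lambda_q)^{-1}\,(\langle r_j,y\rangle^q)_{j\in L}.$$
In particular, $P_{q,j}(X_i)=P_{q,j}(r_i)$. The pivots are the pairs $p=(q,j)$, with
$$w(i,p)=\mathbf 1[i\sim j]\,\frac{P_p(X_i)^2}{\rho\Lambda_q},\qquad s(y,p)=\frac{P_p(y)^2}{\alpha^2\rho\Lambda_q}.$$
The last assertion of the lemma is immediate, and Lemma 6 gives (S1). Since $\Phi_qS_q\Phi_q\preceq\Lambda_q\mathrm{Id}$, we have $\sum_jP_{q,j}(y)^2\le\Lambda_q$ for $\|y\|\le1$. This gives (S3).

For (S2), fix $i\in L$ with $\|r_i\|^2\ge\beta$. Put $v_q=\Phi_qr_i^{\otimes q}$ and
$$a_q=P_{q,i}(X_i)=\langle v_q,\Phi_q^{-1}v_q\rangle=\|v_q\|^2+\frac1{\Lambda_q}\sum_jP_{q,j}(X_i)^2. \tag{3}$$
Call $q$ *useful* if $\sum_{j\sim i}P_{q,j}(X_i)^2\ge\Lambda_{q+1}a_q$.

Suppose $q<J$ is not useful, and let $u=v_q\otimes r_i$. Then $\langle u,r_i^{\otimes(q+1)}\rangle\ge\beta a_q$. Separating the neighbors of $i$ from the other indices and using (3), we get
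$$\langle u,\Phi_{q+1}^{-1}u\rangle=\|u\|^2+\frac1{\Lambda_{q+1}}\sum_jP_{q,j}(X_i)^2\langle r_i,r_j\rangle^2\le a_q+a_q+\theta^2B_1a_q\le3a_q.$$
Cauchy–Schwarz now gives $(\beta a_q)^2\le3a_q\,a_{q+1}$, that is, $a_{q+1}\ge(\beta^2/3)a_q$.

We have $a_0=(1+|L|/n)^{-1}\ge1/2$. So $a_q\ge(\beta^2/3)^q/2$ as long as no smaller degree is useful. If none of $0,\dots,J-1$ is useful, then $a_J\ge(\beta^2/3)^J/2\ge\Lambda_{J+1}$, because $B^J\ge n$. Since $i\sim i$, the single term $P_{J,i}(X_i)^2=a_J^2$ then makes $J$ useful.

Thus there is a first useful $q\le J$. For this $q$,
$$\sum_jw(i,(q,j))\ge\frac{\Lambda_{q+1}a_q}{\rho\Lambda_q}=\frac{a_q}{\rho B_1}\ge1.\qquad■$$

### D.2. Anti-Concentration on a Grid

We need a quantitative variant of the Schwartz–Zippel lemma.

**Lemma 15** *Let $Q$ be a real polynomial of degree at most $J$ in $M$ variables, and let $v\in[-1,1]^M$. For uniform $\phi\in[K]^M$,*
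$$\Pr\big[\,|Q(\phi)|<(24M^2JK)^{-J}|Q(v)|\,\big]\le2J^2/K.$$

**Proof** Assume $Q(v)\ne0$. Write $Q(\phi)=\sum_\nu c_\nu\phi^\nu$ in multi-index notation. There are at most $(2M)^J$ monomials, so some coefficient has absolute value at least $(2M)^{-J}|Q(v)|$. Let $H=3MJK$, and choose $\nu$ maximizing $|c_\nu|H^{|\nu|}$. Then $|c_\nu|\ge(6M^2JK)^{-J}|Q(v)|$.

Consider
$$\frac{\partial^\nu Q(\phi)}{\nu!}=\sum_{\nu'\ge\nu}\binom{\nu'}{\nu}c_{\nu'}\phi^{\nu'-\nu}.$$
There are at most $M^e$ terms with $|\nu'|=|\nu|+e$. On $[K]^M$, each has absolute value at most $(JK/H)^e|c_\nu|$. The terms with $e\ge1$ therefore total at most $|c_\nu|\sum_{e\ge1}3^{-e}=|c_\nu|/2$. So $|\partial^\nu Q|\ge|c_\nu|/2$ on the whole grid.

We now remove the derivatives one at a time. Let $p$ be a univariate polynomial of degree at most $J$, and let $\tau>0$. The set $\{|p'|\ge\tau\}$ is a union of at most $2J$ intervals. On each of them $p$ is monotone with slope at least $\tau$ in absolute value. So each contains at most one integer at which $|p|<\tau/2$.

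Applying this with all other variables fixed, removing one derivative costs a factor of two in the lower bound and adds at most $2J/K$ to the failure probability. After at most $J$ steps, $|Q(\phi)|\ge2^{-J-1}|c_\nu|\ge4^{-J}|c_\nu|$, except with probability $2J^2/K$. ■

### D.3. Proof of Theorem 3

Build the partition tree on all of $\Omega$ from the splitters of Lemma 14. Compute Decode$(y)$ for $y=f/K$, which has norm at most $1$. If the list has size at most $U=(1+cW)^k/\gamma$, run Regress on all $k$-tuples from it and return the output of smallest loss. If there is no output, return $0$.

Fix the tree and $I$, and consider a pair $(i_a,p)$ of a relevant coordinate. Define a polynomial in the $M=2^k$ entries of the truth table by
$$Q(\phi)=P_p\Big(\sum_{z\in\{\pm1\}^k}\phi(z)\,\mathbf 1[x_I=z]\Big).$$
At the table $v(z)=z_a$, it takes the value $Q(v)=P_p(X_{i_a})$. By homogeneity, $|P_p(y)|\ge K^{-J}|Q(\phi)|$. The table $\phi$ is independent of the tree and of $I$. By Lemma 15 and the choice of $\alpha$, the vector $y$ reveals $(i_a,p)$ except with probability $2J^2/K$. There are at most $k^2$ such pairs. So all are revealed except with probability $2k^6/K\le\eta/16$.

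By Lemma 8, the probability that a relevant coordinate is lost or the list is too long is at most $2\gamma$. By Lemma 9, $\mathrm{loss}^*>\epsilon/4$ with probability at most $4\gamma/\epsilon$. Outside these events, the true tuple of classes is tried and the loss is at most $\epsilon/4$. The total failure probability is at most $\eta/16+6\gamma/\epsilon<\eta/8$.

For the running time, put $Z=2^kK/\epsilon$. Since $K\ge32/\eta$, both $1/\gamma$ and $1/\beta$ are $Z^{O(1)}$. Thus $W\le B\cdot Z^{O(k^2)}$ and $\Delta\le B^{k+2}Z^{O(1)}$. It follows that
$$U^k\le n\,Z^{O(k^4)}\qquad\text{and}\qquad N\le n^3Z^{O(k)}.$$
The algorithm runs in time $\mathsf{poly}(n,|\Omega|,U^k,2^kN)$ and outputs at most $2^kN$ monomials. Lemma 5 completes the proof. ■

## Appendix E. A Proof of Proposition 4

Let $D$ be uniform on the first $n'$ coordinates, which we call *free*, and equal to $1$ on the others. Let $\phi_0:\{\pm1\}^d\to\{\pm1\}$ be the base function of the unknown $d$-junta. For a random $k$-junta, let $\mathcal E$ be the event that exactly $d$ entries of $I$ are free and that $\phi$, with its other inputs set to $1$, equals $\phi_0$.

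If the entries of $I$ were free independently with probability $1/k$, exactly $d$ would be free with probability
$$\binom kd k^{-d}(1-1/k)^{k-d}\ge d^{-d}/e.$$
Rounding $n/k$ down and requiring distinct entries change this probability by at most $k/n+k^2/(2n)\le d^{-d}/10$. Therefore
$$\Pr[\mathcal E]\ge\tfrac14\,d^{-d}\,2^{-2^d}\ge2\eta.$$
So the learner, run with $\delta=1/2$, meets its guarantee under $D$ for at least half of the targets in $\mathcal E$.

Conditioned on $\mathcal E$, the restriction of the target to the support of $D$ is $\phi_0$ applied to a uniformly random sequence of $d$ distinct free coordinates. We can simulate exactly this situation from uniform examples of the unknown $d$-junta, without knowing $\phi_0$. We apply one random permutation to the $n'$ coordinates and pad each example with ones. With probability at least $1/4$, the learner returns an $\epsilon$-close hypothesis. Composing it with the permutation and the padding gives the required hypothesis. ■
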